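# The $2d$-Moment Threshold for Avoiding Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *augment* workflow, each generation of a model is trained on the original real data pooled with all synthetic data produced so far. Dey and Donoho (2024) showed that this inflates the asymptotic variance by at most $\pi^2/6$, provided the estimator is asymptotically linear. We ask what can be guaranteed when we know only that the estimator ignores the order of its data and is accurate on iid samples.

In a regular model with $d$ parameters, the answer depends on the number $p$ of bounded moments of the normalized iid error. If $p>2d$, no estimator collapses. If $p\le 2d$, some estimator of a Gaussian mean does, and for $d<p\le 2d$ the worst-case growth exponent of its error is exactly $(2d-p)/(2(p-d))$. Thus mean squared error alone never certifies safety. For $d\ge3$, even an estimator that dominates the sample mean can collapse.

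Regular asymptotically normal estimators are safe, but they need not obey the $\pi^2/6$ bound: at $V$ times the Cramér–Rao variance, their worst-case inflation is $(1.849\ldots+o(1))\log V$. With $p>8d+6$ moments, one fixed sample size protects infinitely many generations. The main tool is a bound on the likelihood of the shuffled corpus that does not depend on the estimators that produced it.

## 1 Introduction

Generative models write to the same public corpus from which their successors learn. When each model is trained only on the output of its predecessor, errors accumulate without bound. This is **Model Collapse** under the *discard* workflow (Shumailov et al., 2024). Under the *augment* workflow, which keeps all real and synthetic data, Gerstgrasser et al. (2024) found that the excess risk of least squares grows by a factor of at most $\pi^2/6$. Dey and Donoho (2024) extended this to exponential family models and all asymptotically linear estimators.

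Asymptotic linearity is a statement about how an estimator is built. Estimators based on shrinkage, model selection, data depth or minimum distance often lack it, and for an elaborate training pipeline it can hardly be checked. What one usually knows about a procedure is how well it performs on genuine data. This suggests:

**Question 1:** *Does accuracy on real data, by itself, guarantee that the augment workflow avoids collapse?*

The difficulty is that the corpus is not an iid sample. It was written by earlier runs of the same estimator, which may have steered it toward the rare datasets on which that estimator fails. Even if collapse is avoided, one may ask:

**Question 2:** *Does the sampling distribution on real data, by itself, guarantee the factor $\pi^2/6$?*

The answer to Question 1 is **yes, exactly when accuracy is measured by more than $2d$ moments**. The answer to Question 2 is **no**, and we find the logarithmic factor that takes the place of $\pi^2/6$.

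## 2 Related works and our contributions

### 2.1 Prior works

The closest work is Dey and Donoho (2024), from which we borrow the comparison with an iid reference distribution and the use of Le Cam's lemmas. Their theorem fixes the generation $G$, lets the batch size $n$ grow, and requires a linear expansion of the estimator.

Barzilai and Shamir (2025) give finite-sample bounds for maximum likelihood under *augment*, with $n$ polylogarithmic in the number of generations. They also construct irregular families in which maximum likelihood collapses. In our counterexamples the family is Gaussian and the estimator is at fault.

Two papers treat general learners. Xu, He and Cheng (2025) assume iid tail bounds, but study *discard* with growing sample sizes, where each training set is conditionally iid. Fu et al. (2025) assume a recursive stability property of the learner, and their main guarantee uses a constant fraction of real data. Kanabar and Gastpar (2025), Amin et al. (2026) and Turgeman and Tirer (2026) study loops in which fresh real data may keep arriving. We know of no earlier result that converts an iid guarantee for an arbitrary estimator into a guarantee under *augment*.

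Our method has relatives elsewhere. De Finetti reductions dominate an exchangeable law on a finite alphabet by a mixture of iid laws, at a cost polynomial in the sample size (Christandl, König and Renner, 2009; Arnon-Friedman and Renner, 2015). Dwork et al. (2015) use bounded likelihood ratios to transfer guarantees to adaptive analyses. Han and Niles-Weed (2024) compare shuffled, non-adaptive samples with iid ones. Our counterexamples signal through the state of a system, an idea due to Witsenhausen (1968).

### 2.2 Our contributions

Theorem 5.1 identifies the threshold $p=2d$, including the critical case, and the rate of collapse below it. Theorem 5.2 finds the worst-case loss of efficiency among regular asymptotically normal estimators. Theorem 5.3 covers all generations at once at a fixed sample size.

The first two rest on Theorem 7.1: asymptotically, the shuffled corpus of generation $G$ is at most $G^{d/2}$ times as likely as it is under the best-fitting iid law. This factor is free of the sample size, the sample space and the estimators.

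## 3 Background

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, $\mathbf e$ for the first coordinate vector, and $\phi_t$ for the $\mathcal N(0,tI_d)$ density. Constants $C$ may change from line to line and never depend on $n$ or $G$.

### 3.2 Preliminaries

**The workflow.** Let $\{f_\theta:\theta\in\Theta\}$ be a family of positive densities, with $\Theta\subset\mathbb R^d$ open. Put $\hat\theta_0=\theta_0$, the true parameter. For $G=1,2,\dots$:

1. Given the past, draw a batch $Z_{G,1},\dots,Z_{G,n}$ iid from $f_{\hat\theta_{G-1}}$.
2. Let the corpus $\mathcal Z_G$ consist of batches $1,\dots,G$.
3. Fit $\hat\theta_G=T_{n,G}(\mathcal Z_G,\omega)\in\Theta$.

We call $(T_{n,G})$ the *rule*. The optional *seed* $\omega$ is independent of the real data and of the sampling noise. It is drawn once, so generations may share randomness.

### 3.3 Assumptions

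**Assumption 1.** There is a score function $s$, with mean $0$ and covariance $I_d$ under $f_{\theta_0}$, such that for iid $Z_i\sim f_{\theta_0}$ and every bounded sequence $u_n$,
$$\sum_{i\le n}\log\frac{f_{\theta_0+u_n/\sqrt n}}{f_{\theta_0}}(Z_i)=\frac{u_n^\top}{\sqrt n}\sum_{i\le n}s(Z_i)-\frac{|u_n|^2}{2}+o_p(1).$$

**Assumption 2.** Each $T_{n,G}$ is measurable and invariant under permutations of the $nG$ data points.

**Assumption 3** (used only in Theorem 5.3). For every $q<\infty$ there are a ball $B$ around $\theta_0$ and a function $F\ge1$ in $L^q(f_{\theta_0})$ such that $\log f_\theta(z)$ is $C^2$ in $\theta\in B$ and
$$f_\theta/f_{\theta'}\le F,\qquad|\nabla\log f_\theta|\le F,\qquad\|\nabla^2\log f_\theta\|_{\rm op}\le F\qquad(\theta,\theta'\in B).$$

**Comments on assumptions.** Assumption 1 is local asymptotic normality, in coordinates where the Fisher information is the identity. It holds for the exponential family regressions of Dey and Donoho when their information matrix is nonsingular. Assumption 2 says that the learner is not told where each point came from. Assumption 3 holds in those regressions if the features $X$ are bounded and $X\theta_0$ stays in a compact subset of the interior of the natural parameter space.

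## 4 Accuracy on Real Data and Statistical Efficiency

Under the *reference distribution* $\mathbb P_n^h$, all data points are iid from $f_{\theta_0+h/\sqrt n}$ and independent of the seed. For $p\ge1$, a rule is **$p$-accurate** if there is $K<\infty$ such that, for all $G$, $h$ and $c<\infty$,
$$\limsup_{n\to\infty}\ \mathbb E_n^h\Big[\big|\sqrt{nG}\,(\hat\theta_G-\theta_0-h/\sqrt n)\big|^p\wedge c\Big]\le K^p.\tag{1}$$
This condition involves no synthetic data. For $p=2$ it is implied by the usual bound $K^2/N$ on the mean squared error from $N$ observations.

Define
$$W_g=\frac1{\sqrt n}\sum_{i\le n}s(Z_{g,i}),\qquad M_G=\frac1G\sum_{g\le G}W_g,\qquad U_G=\sqrt n(\hat\theta_G-\theta_0),\qquad\varepsilon_G=U_G-M_G.$$
Here $U_G$ is the error of the rule, with $U_0=0$, and $M_G$ is the first-order error of an efficient estimator on the same corpus.

By (1), each $U_G$ is tight under $\mathbb P_n^0$. So every sequence of sample sizes has a subsequence along which the finite-dimensional laws of $(W_g,U_g)_{g\ge1}$ under $\mathbb P_n^0$ converge, to $\mathbb P^0$ say. We call such a subsequence a *limit*. Our results hold in every limit.

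**Lemma 4.1.** *Make Assumption 1. In any limit, the laws of $(W_g,U_g)_{g\le G}$ under $\mathbb P_n^h$ and under the workflow converge to laws $\mathbb P^h$ and $\mathbb P$, where*
$$\frac{d\mathbb P^h}{d\mathbb P^0}=e^{Gh^\top M_G-G|h|^2/2},\qquad\frac{d\mathbb P}{d\mathbb P^0}=L_G:=\prod_{g\le G}\frac{\phi_1(W_g-U_{g-1})}{\phi_1(W_g)}.$$
*Under $\mathbb P$, the vectors $\zeta_g=W_g-U_{g-1}$ are iid $\mathcal N(0,I_d)$, and*
$$M_G=\sum_{g\le G}\frac{\zeta_g}{g}+\sum_{g<G}\frac{\varepsilon_g}{g+1}.\tag{2}$$

The first sum in (2) is the $\pi^2/6$ pathway. The second contains everything specific to the rule. We measure the distance of the rule from efficiency *on real data* by
$$\kappa=\sup_{G,h}\big(\mathbb E^h|\sqrt G\,\varepsilon_G|^p\big)^{1/p}\le K+\|\zeta_1\|_p.$$
Expectations and norms without a superscript refer to the workflow. The asymptotic relative efficiency of generation $G$ is $\mathbb E|U_1|^2/\mathbb E|U_G|^2$.

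## 5 Main results

### 5.1 Main Theorem

**Theorem 5.1.** *Make Assumptions 1 and 2.*

*(a) Let $p>2d$ and $1\le q<p-d$. For every $p$-accurate rule, $U_G$ converges in $L^q(\mathbb P)$ as $G\to\infty$, and*
$$\sup_G\Big\|U_G-\sum_{g\le G}\frac{\zeta_g}g\Big\|_q\le C_{d,p,q}\,\kappa(1+\kappa)^{p/q-1}.$$

*(b) Let $d<p\le2d$. For every $p$-accurate rule, $U_G=O_{\mathbb P}(G^\beta)$ whenever*
$$\beta>\frac{2d-p}{2(p-d)}.$$

*(c) Let $1\le p\le2d$ and $\eta>0$, and take the model $\mathcal N(\theta,I_d)$. There is a rule such that, at every $\theta_0$, it is $p$-accurate with $\kappa\le\eta$ and yet $\mathbb P(|U_G|\to\infty)>0$. If $p<2d$, the rule needs no seed, and for any given $\beta>0$ with $2\beta(p-d)<2d-p$ it can be chosen so that*
$$\mathbb P\big(\liminf_G G^{-\beta}|U_G|>0\big)>0.$$

**Remark.**

1. The errors $(U_G)$ are tight for every model and every $p$-accurate rule if and only if $p>2d$.
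2. Part (a) needs no continuity, stability, unbiasedness or limiting distribution. It bounds the mean squared error if $d\ge2$, or if $d=1$ and $p>3$. In those cases the worst inflation over generations tends to $\pi^2/6$ as $\kappa\to0$.
3. The exponents in (b) and (c) match. For $p\le d$, collapse can be faster than any given power of $G$.
4. Since $2\le2d$, a mean squared error arbitrarily close to the Cramér–Rao bound is compatible with collapse in every dimension.

### 5.2 Implication on efficiency

Call a rule *$V$-normal* if, for every $G$ and $h$,
$$\sqrt{nG}\,(\hat\theta_G-\theta_0-h/\sqrt n)\xrightarrow{d}\mathcal N(0,VI_d)\quad\text{under }\mathbb P_n^h.$$
These are the regular, asymptotically normal estimators with $V$ times the Cramér–Rao covariance. They are $p$-accurate for every $p$, so they never collapse.

Let $\Psi_d(V)$ be the supremum of $\mathbb E|U_G|^2/\mathbb E|U_1|^2$ over all generations, limits, models and $V$-normal rules satisfying Assumptions 1 and 2. For asymptotically linear rules, Dey and Donoho bound this ratio by $\pi^2/6$ whatever the value of $V$.

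**Theorem 5.2.** *There is an absolute constant $C$ with $\Psi_d(V)\le C\log(eV)$ for all $d$ and all $V\ge1$. For each $d$,*
$$\lim_{V\downarrow1}\Psi_d(V)=\frac{\pi^2}6,\qquad\lim_{V\to\infty}\frac{\Psi_d(V)}{\log V}=\Big(\sum_{g\ge2}\frac1{\sqrt g\,(g+1)}\Big)^2=1.849\ldots$$

Asymptotic normality therefore guarantees a positive relative efficiency, uniformly in generation and dimension. It does not guarantee the familiar $60\%$. The rules that give the lower bound have *exactly* the law $\mathcal N(\theta,VI_d/N)$ on $N$ iid Gaussian observations, for every $\theta$.

### 5.3 Implication on long-run training

So far $n$ has tended to infinity before $G$. With more moments, we can fix $n$ and run the workflow forever.

**Theorem 5.3.** *Make Assumptions 1, 2 and 3, and let $p>8d+6$. Suppose that for all $n$, $G$ and all $\theta$ in a neighbourhood of $\theta_0$, the rule applied to iid data from $f_\theta$ satisfies*
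$$\big\|\,|\hat\theta_G-\theta|\wedge1\big\|_p\le K/\sqrt{nG}.\tag{3}$$
*Then for every $\delta>0$ there are $t$ and $n_0$ such that the following holds for each $n\ge n_0$. With probability at least $1-\delta$, the workflow converges to a limit $\hat\theta_\infty$, and*
$$|\hat\theta_\infty-\theta_0|\le\frac t{\sqrt n},\qquad|\hat\theta_G-\hat\theta_\infty|\le\frac{t}{G^{1/3}\sqrt n}\quad\text{for all }G\ge1.$$

In contrast with Barzilai and Shamir (2025), the estimator is arbitrary and the sample size does not grow with the number of generations. Their bound is more explicit in $\delta$.

## 6 Examples

Both examples concern $\mathcal N(\theta,I_d)$, with $N=nG$.

### 6.1 Depth and minimum distance estimators

Let $D_N$ be the largest difference between the empirical and true probabilities of a halfspace. Halfspaces form a VC class, so $\|D_N\|_p\le C_{d,p}/\sqrt N$ for all $p$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

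The Tukey median maximizes empirical halfspace depth. For $d\ge2$ its limit is a max–min functional of a Gaussian process (Massé, 2002), so the linear theory does not cover it. Its true depth $\Phi(-|\hat\theta-\theta|)$ is at least $1/2-2D_N$, and hence $|\hat\theta-\theta|\wedge1\le CD_N$.

The same bound holds for an estimator minimizing the halfspace distance to the empirical law, because $2\Phi(|\hat\theta-\theta|/2)-1\le2D_N$. Both estimators satisfy (3) for every $p$, so Theorems 5.1(a) and 5.3 apply to them.

### 6.2 Shrinkage estimators

An estimator can beat the sample mean on real data and still collapse.

**Proposition 6.1.** *Let $d\ge3$, $0<\beta<(d-2)/4$ and $n\ge1$. There is a rule, depending on the data only through the sample mean and using no seed, with two properties.*

1. *On iid data, its mean squared error is strictly below $d/N$ for every $\theta$ and $G$.*
2. *Under augment, for every $\theta_0$, with positive probability $\sqrt n\,|\hat\theta_G|\sim(1+\beta)G^\beta$.*

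For $d\ge5$ we may take $\beta>1/2$. The risk of this minimax estimator under *augment* then grows faster than the risk of the sample mean under *discard*.

## 7 On the proof of Theorem 5.1

**Motivation.** Contiguity transfers negligible events from the reference distribution to the workflow, one generation at a time. To sum over generations, we must know how much more likely a rare event can become. The likelihood ratio $L_G$ depends on the whole history of the rule, which we cannot analyze. The current learner, however, sees only the shuffled corpus.

**A quantitative form of contiguity.**

**Theorem 7.1.** *Make Assumptions 1 and 2. In any limit,*
$$\mathbb E^0[L_G\mid M_G,U_G]\le G^{d/2}e^{G|M_G|^2/2}=G^{d/2}\sup_h\frac{d\mathbb P^h}{d\mathbb P^0}.\tag{4}$$
*Equivalently, for every measurable $\psi\ge0$,*
$$\mathbb E\,\psi(M_G,U_G)\le\Big(\frac{G^2}{2\pi}\Big)^{d/2}\int\mathbb E^h\psi(M_G,U_G)\,dh.\tag{5}$$

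**Proof architecture.** Inequality (4) is proved by averaging over one batch at a time, starting from the last. It turns the iid moment bound into a bound on $\varepsilon_G$ under the workflow, which we insert in (2). Appendix A gives the details.

**Intuition behind the number $2d$.** A learner can position the next value of $M_G$ to within about $1/G$ in each coordinate. It can therefore steer the corpus into an event of iid probability about $G^{-d}$, and (5) says that it can do no better. On such an event, $p$ moments allow an error $G^{d/p}$ times the typical size $G^{-1/2}$. This error enters the corpus with weight about $1/G$. The series $\sum_GG^{d/p-3/2}$ converges exactly when $p>2d$.

## 8 Discussion

The two conclusions of the $\pi^2/6$ theory need different hypotheses. Avoidance of collapse follows from light tails on real data, for any rule that treats its data symmetrically. The constant $\pi^2/6$ does not follow even from an exactly Gaussian sampling distribution. Our collapsing rules are deliberately engineered. They show what a risk bound can certify, and they are not evidence that common estimators collapse.

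Three points remain open. We do not know whether collapse at $p=2d$ is possible without a seed. For $d=1$ and $2<p\le3$ we prove tightness, but not a bounded mean squared error. Finally, we do not claim that $8d+6$ in Theorem 5.3 is sharp.

## A Proof of Theorem 5.1

### A.1 The limit experiment: proof of Lemma 4.1

We use Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). They state that if $(X_n,dQ_n/dP_n)$ converges in law under $P_n$ to $(X,L)$ with $\mathbb EL=1$, then under $Q_n$ the law of $X_n$ converges to $\mathbb E[L\,\mathbf 1\{X\in\cdot\}]$.

Under $\mathbb P_n^0$, the vector $U_{g-1}$ is tight and independent of batch $g$. Conditioning on it, we may substitute it for $u_n$ in Assumption 1. The log-likelihood ratio of the workflow to $\mathbb P_n^0$ is therefore $\log L_G+o_p(1)$.

Put $\mathcal F_g=\sigma(W_k,U_k:k\le g)$. Under $\mathbb P^0$, the vector $W_g$ is standard normal and independent of $\mathcal F_{g-1}$. Hence $L_G$ is a martingale with mean one. Le Cam's lemmas give the limit $\mathbb P$, consistently in $G$. The same argument gives $\mathbb P^h$.

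Under $\mathbb P$, the law of $W_g$ given $\mathcal F_{g-1}$ is $\mathcal N(U_{g-1},I_d)$, so the $\zeta_g$ are iid standard normal. Finally,
$$M_{g+1}=M_g+\frac{W_{g+1}-M_g}{g+1}=M_g+\frac{\varepsilon_g+\zeta_{g+1}}{g+1},$$
which gives (2). ∎

### A.2 Shuffling: proof of Theorem 7.1

Fix $G$. Write $R_g=W_g+\dots+W_G$ and $m=m_g=G-g+1$.

Let $g<G$. Under $\mathbb P_n^0$, condition on the seed, on batches $1,\dots,g-1$, and on the unordered union of batches $g,\dots,G$. This fixes $(W_k,U_k)_{k<g}$ and $R_g$. By Assumption 2 it also fixes $U_G$. Batch $g$ is then a simple random sample of $n$ out of $mn$ points.

The finite-population central limit theorem (Hájek, 1960) applies to $mn$ vectors whose empirical covariance tends to $I_d$ and whose largest squared norm is $o(n)$. It says that the centered sum of such a sample, divided by $\sqrt n$, tends in law to $\mathcal N(0,(1-1/m)I_d)$. The scores satisfy both conditions in probability, since they are iid with covariance $I_d$.

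It follows that under $\mathbb P^0$ the vector $W_g-R_g/m$ is $\mathcal N(0,(1-1/m)I_d)$ and independent of
$$\mathcal H_g=\sigma(\mathcal F_{g-1},R_g,U_G).$$
Equivalently, the density of $W_g$ given $\mathcal H_g$ is
$$w\mapsto\phi_1(w)\,\phi_{m-1}(R_g-w)/\phi_m(R_g).$$

Set $\Lambda_g=(2\pi)^{-d/2}L_{g-1}/\phi_{m_g}(R_g)$, with $L_0=1$. For $g<G$,
$$\mathbb E^0[\Lambda_{g+1}\mid\mathcal H_g]=(2\pi)^{-d/2}L_{g-1}\int\frac{\phi_1(w-U_{g-1})}{\phi_1(w)\,\phi_{m-1}(R_g-w)}\cdot\frac{\phi_1(w)\,\phi_{m-1}(R_g-w)}{\phi_m(R_g)}\,dw=\Lambda_g.$$
Also $L_G\le\Lambda_G$, because $\phi_1\le(2\pi)^{-d/2}$. The pair $(M_G,U_G)$ is measurable with respect to every $\mathcal H_g$, so
$$\mathbb E^0[L_G\mid M_G,U_G]\le\mathbb E^0[\Lambda_G\mid M_G,U_G]=\dots=\Lambda_1=G^{d/2}e^{G|M_G|^2/2}.$$
This is (4). Inequality (5) follows from $\int(d\mathbb P^h/d\mathbb P^0)\,dh=(2\pi/G)^{d/2}e^{G|M_G|^2/2}$. ∎

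### A.3 Parts (a) and (b)

In the last integral, the region $|h-M_G|\le1$ contributes at least a fraction $\mathbb P(|\zeta_1|\le1)$ of the total. So (5) remains true, up to a factor depending only on $d$, if we insert $\mathbf 1\{|h-M_G|\le1\}$ inside $\mathbb E^h$.

Take $b>d$. On this region $(1+|M_G|)^{-b}\le2^b(1+|h|)^{-b}$, which is integrable in $h$. Hence
$$\mathbb E\,\frac{|\varepsilon_G|^p}{(1+|M_G|)^b}\le C\kappa^pG^{d-p/2}.\tag{6}$$

**Part (a).** Take $b=p-q>d$. Hölder's inequality and (6) give
$$\|\varepsilon_G\|_q\le C\kappa\,G^{d/p-1/2}\,\big\|1+|M_G|\big\|_q^{1-q/p}.\tag{7}$$
Let $a_G=\max_{g\le G}\|1+|M_g|\|_q$. By (2), (7) and induction, $a_G$ is finite. Since $\sum_gg^{d/p-3/2}<\infty$, the same two relations give
$$a_G\le C+C\kappa\,a_G^{1-q/p}.$$
Thus $a_G\le C(1+\kappa)^{p/q}$, and (7) becomes
$$\|\varepsilon_G\|_q\le C\kappa(1+\kappa)^{p/q-1}G^{d/p-1/2}.\tag{8}$$
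So $\varepsilon_G\to0$ in $L^q$, and the second series in (2) converges absolutely in $L^q$. The first series is Gaussian with summable variances. Since $U_G=M_G+\varepsilon_G$, both claims follow.

**Part (b).** Take $d<b<p$ and $\alpha>d-p/2$, and put $\beta=\alpha/(p-b)$. By (6),
$$S=\sum_gg^{-1-\alpha}|\varepsilon_g|^p(1+|M_g|)^{-b}<\infty\quad\text{almost surely}.$$
Let $A_G=\max_{g\le G}(1+|M_g|)$. Hölder's inequality for sums gives
$$\sum_{g<G}|\varepsilon_g|/g\le C(S\,A_G^b\,G^\alpha)^{1/p}.$$
By (2), $A_G=O(G^\beta)$ almost surely. Then (6) gives $|\varepsilon_G|^p=O_{\mathbb P}(G^{\alpha+b\beta})=O_{\mathbb P}(G^{p\beta})$. Letting $b\downarrow d$ and $\alpha\downarrow d-p/2$ proves the claim. ∎

### A.4 Part (c)

In the Gaussian model, let $x_g=\sqrt n\,\theta_0+M_g$. This is $\sqrt n$ times the corpus mean, so the rule can compute it. We specify a rule through its correction $\varepsilon_g$, the output being $(x_g+\varepsilon_g)/\sqrt n$. For every $n$, the workflow satisfies
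$$x_{g+1}=x_g+\frac{\varepsilon_g+\zeta_{g+1}}{g+1}$$
with iid standard normal $\zeta_g$. We say that the rule *aims at* $\gamma$ if $\varepsilon_g=(g+1)(\gamma-x_g)$. In that case
$$x_{g+1}=\gamma+\zeta_{g+1}/(g+1).\tag{9}$$
Both constructions below set $\varepsilon_g=0$ for $g<g_0$, where $g_0$ is a large constant.

#### The case $p<2d$

**Randomness from the data.** Round the first coordinate of each observation down to a multiple of $n^{-2}$. Call $n^2$ times the remainder its *mark*. The rule uses only the marks and the mean of the rounded data. We now let $x_g$ denote $\sqrt n$ times this mean, which changes it by at most $n^{-3/2}$.

A unit-variance normal density is within $n^{-2}$ in $L^1$ of its piecewise average on this grid, whatever its mean. Hence, at a total variation cost of at most $G/n$ up to generation $G$, we may treat the marks as iid uniform and independent of the sampling noise. This holds both for iid data and for the workflow. We do so from now on.

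**The rule.** Split each mark into a sequence of independent uniform variables. Let $\ell_j=2^{\beta j}$. Independently for each $j$, use these variables to declare the observation a *$j$-beacon* with probability $j2^{-j}/n$, and to attach to it a lattice $c+\ell_j\mathbb Z^d$ with $c$ uniform on $[0,\ell_j)^d$.

Let $g_0=2^{j_0}$ and $2^j\le g<2^{j+1}$ with $j\ge j_0$. Take any $j$-beacon and any $(j+1)$-beacon in $\mathcal Z_g$. For each point $a$ of the first lattice, let $a'$ be the unique point of the second lattice in $a+\ell_{j+1}\mathbf e+[0,\ell_{j+1})^d$. This defines a *track*
$$\gamma_k=a+(k2^{-j}-1)(a'-a),\qquad2^j\le k\le2^{j+1}.$$
If some track has $|\gamma_g-x_g|\le(\log g)/g$, the rule picks the one with lexicographically least $(a,a')$ and aims at $\gamma_{g+1}$. Otherwise $\varepsilon_g=0$. The rule is symmetric and uses no seed.

Take $g_0$ so large that $g^\beta\ge4\log(g+1)$ for $g\ge g_0$. Whenever the rule aims,
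$$|\varepsilon_g|\le Cg^\beta,\qquad\mathbf e^\top\varepsilon_g\ge g^\beta-2\log g\ge g^\beta/2.\tag{10}$$

**Accuracy.** On iid data, $x_g$ is independent of the marks. For a given pair of beacons, the positions $\gamma_g$ form a stationary point process. Its intensity is $\ell_j^{-d}$, because it is a bounded displacement of the first lattice. The expected number of pairs is at most $2j(j+1)$.

So the rule aims with probability at most $C(\log g)^{d+2}g^{-d(1+\beta)}$, uniformly in the parameter. By (10),
$$\limsup_n\mathbb E_n^h|\sqrt g\,\varepsilon_g|^p\le C(\log g)^{d+2}\,g^{\,p/2-d+\beta(p-d)}.$$
The exponent is negative, so $\kappa\le\eta$ when $g_0$ is large.

**Collapse.** Consider three events.

1. $\mathcal Z_{g_0}$ contains a $j_0$-beacon, and $\mathcal Z_{2^j}$ contains a $(j+1)$-beacon for every $j\ge j_0$.
2. The rule aims at generation $g_0$.
3. $|\zeta_g|\le\log g-1$ for all $g>g_0$.

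The first fails with probability at most $e^{-j_0}+\sum_{j\ge j_0}e^{-(j+1)/2}$. Given the first, the second has probability bounded below, because $x_{g_0}$ is independent of the lattice offsets. The third is independent of the other two and has probability near one. So all three occur with probability at least some $c_0>0$ that is free of $n$ and $\theta_0$.

On their intersection the rule aims at every $g\ge g_0$. Indeed, by (9), $x_{g+1}$ is within $\log(g+1)/(g+1)$ of $\gamma_{g+1}$, even allowing for rounding. If $g+1<2^{j+1}$, the same track is still available, since beacons stay in the corpus. If $g+1=2^{j+1}$, then $\gamma_{g+1}=a'$ starts a new track, since a $(j+2)$-beacon is present.

By (10), $\mathbf e^\top x_g$ is then nondecreasing, so
$$\mathbf e^\top(U_g-M_{g_0})\ge g^\beta/2-1\qquad(g_0\le g\le G).$$
This is a closed condition, so it has probability at least $c_0$ in every limit. Letting $G\to\infty$ finishes this case.

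#### The case $p=2d$

Let the seed be a uniform point $c\in[0,\ell)^d$. For $g\ge g_0$, put
$$\Gamma_g=c+\mathbf e\sum_{k=g_0}^{g-1}\frac1{(k+1)\log k}+\ell\mathbb Z^d,\qquad\lambda_g=(\log g)^{-3}.$$
Let $\gamma_g$ be the point of $\Gamma_g$ nearest to $x_g$, and put $y_g=g(x_g-\gamma_g)$. Set
$$\varepsilon_g=\Big(\frac{\mathbf e}{\log g}-\Big(\lambda_g+\frac1g\Big)y_g\Big)\mathbf 1\{|y_g|\le4\log^2g\}.$$

For $g_0$ large, $|\varepsilon_g|\le9/\log g$. On iid data, the indicator equals one with probability at most $C(\log^2g/(g\ell))^d$. Hence $\mathbb E_n^h|\sqrt g\,\varepsilon_g|^{2d}\le C\ell^{-d}$, and $\kappa\le\eta$ when $\ell$ is large.

In the workflow, $|y_{g_0}|\le1$ with positive probability. Follow the corresponding moving lattice point. As long as the indicator equals one, the scaled offset from that point satisfies
$$y_{g+1}=(1-\lambda_g)y_g+\zeta_{g+1}.$$
Given $y_{g_0}$, the solution of this recursion is Gaussian with mean of norm at most $1$. By induction, each coordinate has variance at most $1/\lambda_g$. Its norm therefore exceeds $4\log^2g$ with probability at most $Cg^{-2}$.

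For $g_0$ large, with conditional probability at least $1/2$ this never happens, and then $\mathbf e^\top U_G=\log\log G+O(1)$. The law of $(W_g,U_g)_{g\ge1}$ does not depend on $n$ or $\theta_0$, so the same holds in the limit. ∎

## B Proof of Theorem 5.2

Write $\sigma^2=V-1$ and $\xi_G=\sqrt G\,\varepsilon_G$. For $G\ge2$ put
$$b_G=\sum_{2\le g<G}\frac1{\sqrt g\,(g+1)}+\frac1{\sqrt G}.$$
Since $b_{G+1}-b_G=(G+1)^{-1/2}-\sqrt G/(G+1)>0$, the sequence increases to $b_\infty$, the series in the theorem.

### B.1 Upper bounds

We first repeat the standard proof of the convolution theorem (Hájek, 1970). By $V$-normality,
$$\mathbb E^0\,e^{it^\top U_G+Gh^\top M_G-G|h|^2/2}=e^{it^\top h-V|t|^2/(2G)}.$$
Both sides extend to entire functions of $h$. Setting $Gh=i(u-t)$ gives
$$\mathbb E^0e^{it^\top\varepsilon_G+iu^\top M_G}=e^{-(|u|^2+\sigma^2|t|^2)/(2G)}.$$
Thus $\xi_G\sim\mathcal N(0,\sigma^2I_d)$, independently of $M_G$, under $\mathbb P^0$ and hence under every $\mathbb P^h$. If $\sigma=0$, then $\varepsilon_G=0$ and (2) gives the bound $\pi^2/6$. Assume $\sigma>0$.

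By (5), the law of $(M_G,\xi_G)$ under $\mathbb P$ is at most $(G^2/2\pi)^{d/2}$ times the product of Lebesgue measure and $\mathcal N(0,\sigma^2I_d)$. Put
$$\mu_G=\mathbb E|M_G|^2/d,\qquad\nu_G=\mathbb E|\xi_G|^2/(d\sigma^2),$$
so that $\mu_1=\nu_1=1$. If $\mu_G<\infty$, then for $0<\lambda<1$,
$$\mathbb E\exp\Big(\frac{\lambda|\xi_G|^2}{2\sigma^2}-\frac{|M_G|^2}{2\mu_G}\Big)\le\Big(\frac{G^2\mu_G}{1-\lambda}\Big)^{d/2}.$$
Jensen's inequality yields
$$\nu_G\le\frac1\lambda\log\frac{eG^2\mu_G}{1-\lambda}.\tag{11}$$
On the other hand, (2) gives
$$\sqrt{\mu_G}\le\frac\pi{\sqrt6}+\sigma\sum_{g<G}\frac{\sqrt{\nu_g}}{\sqrt g\,(g+1)}.$$
By induction all $\mu_G$ and $\nu_G$ are finite. Taking $\lambda=1/2$, the number $\bar\mu=\max_{g\le G}\mu_g$ satisfies $\bar\mu\le CV\log(e\bar\mu)$. Hence $\bar\mu\le CV\log(eV)$, with absolute constants.

By (2) again,
$$\frac1{\sqrt d}\Big\|U_G-\sum_{g\le G}\frac{\zeta_g}g\Big\|_2\le\sigma\Big(\sum_{g<G}\frac{\sqrt{\nu_g}}{\sqrt g\,(g+1)}+\sqrt{\frac{\nu_G}G}\Big)\le C\sigma\sqrt{\log(eV)}.\tag{12}$$
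Since $\mathbb E|U_1|^2=dV$, this proves $\Psi_d(V)\le C\log(eV)$. It also proves the limit as $V\downarrow1$. The class of rules is nonempty, because one may add Gaussian noise to a Gaussian sample mean.

Now fix $\lambda$ and let $V\to\infty$. By (11), uniformly in $g$,
$$\sqrt{\nu_g}\le(1+o(1))\sqrt{\lambda^{-1}\log V}+C_\lambda\sqrt{\log(eg)}.$$
Because $\nu_1=1$, the middle term of (12) is at most $(b_\infty+o(1))\sqrt{\lambda^{-1}V\log V}$, uniformly in $G$. Letting $\lambda\uparrow1$ gives $\limsup\Psi_d(V)/\log V\le b_\infty^2$.

### B.2 Lower bound

We use the Gaussian model and the notation of Section A.4, without rounding. Fix $G\ge2$ and $\delta\in(0,1)$, and let $\sigma\to\infty$. Put
$$\ell=\sigma/\log\sigma,\qquad a=\sigma\sqrt{2(1-\delta)d\log\sigma}.$$
The seed supplies independent uniform translates $\Gamma_2,\Gamma_3,\dots$ of $\ell\mathbb Z^d$, together with further independent randomness. We arrange that, conditionally on iid data, each $\xi_g$ is exactly $\mathcal N(0,\sigma^2I_d)$. The rule then has law $\mathcal N(\theta,VI_d/N)$ on $N$ iid observations.

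*Generation 1.* Since $\ell=o(\sigma)$, the law of $\mathcal N(0,\sigma^2I_d/4)$ modulo $\ell\mathbb Z^d$ is within $o(1)$ of uniform in total variation. Given $x_1$, we can therefore couple $\varepsilon_1\sim\mathcal N(0,\sigma^2I_d)$ with $\Gamma_2$ so that $x_1+\varepsilon_1/2\in\Gamma_2$ with probability $1-o(1)$.

*Generations $2\le g\le G$.* If $x_g$ is within $\log\sigma$ of $\Gamma_g$, aim at the point of $\Gamma_{g+1}$ in the cube
$$x_g+\frac{a\,\mathbf e}{\sqrt g\,(g+1)}+[0,\ell)^d.$$
Given iid data, this happens with probability $\sigma^{-d+o(1)}$, and $\xi_g$ is then uniform on $a\mathbf e+[0,\sqrt g(g+1)\ell)^d$. This contributes density $\sigma^{-2d+o(1)}$ on that cube. The $\mathcal N(0,\sigma^2I_d)$ density there is $\sigma^{-2d+\delta d+o(1)}$, which is larger. When $x_g$ is not within $\log\sigma$ of $\Gamma_g$, draw $\xi_g$ from the normalized difference of the two densities.

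*Later generations* use fresh $\mathcal N(0,\sigma^2I_d)$ noise for $\xi_g$.

By (9), with probability $1-o(1)$ the workflow aims at all of the generations $2,\dots,G$. Then (2) gives $U_G=ab_G\mathbf e+O_{\mathbb P}(\sigma)$, so
$$\mathbb E|U_G|^2/(dV)\ge(1-\delta-o(1))\,b_G^2\log V.$$
Let $\delta\downarrow0$ and $G\to\infty$. ∎

## C Proof of Theorem 5.3

Choose $a\in(1/3,1/2)$ with
$$p(1/2-a)>d(1+a)+1.\tag{13}$$
This is possible because $p>8d+6$. For $t\ge2$, put
$$\bar U_g=\frac{U_0+\dots+U_{g-1}}g,\qquad\mathcal E_G=\{|U_g-\bar U_g|\le tg^{-a}\text{ for all }g\le G\}.$$
Since $\bar U_{g+1}-\bar U_g=(U_g-\bar U_g)/(g+1)$, on $\mathcal E_{G-1}$ we have
$$|U_{g-1}-\bar U_G|\le Ctg^{-a}\qquad(1\le g\le G).\tag{14}$$
On $\bigcap_G\mathcal E_G$ the sequence $\bar U_G$ converges, and (14) gives the conclusion with $Ct$ in place of $t$. It remains to show that this intersection has probability at least $1-\delta$.

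### C.1 Early generations

Condition (3) implies $p$-accuracy. In any limit,
$$U_G-\bar U_G=\varepsilon_G+(\zeta_1+\dots+\zeta_G)/G.$$
By (6) with $b=p-1$, and by (13), the sum $\sum_GG^{ap}|\varepsilon_G|^p(1+|M_G|)^{1-p}$ has bounded expectation. By (2), (8) and Doob's inequality, so does $\sup_G|M_G|$. Also $\sup_GG^{a-1}|\zeta_1+\dots+\zeta_G|$ is finite almost surely, since $a<1/2$.

Hence $\sup_GG^a|U_G-\bar U_G|$ is tight, uniformly over limits. By the portmanteau theorem we can fix $t$ so that, for every $G_0$,
$$\limsup_n\mathbb P_n(\mathcal E_{G_0}^c)\le\delta/3,\tag{15}$$
where $\mathbb P_n$ is the law of the workflow. From now on, constants may depend on $t$.

### C.2 A finite-sample comparison

Fix $n$, $G\ge2$ and a point $h$ with $|h|\le Ct$. Write $f[u]=f_{\theta_0+u/\sqrt n}$ and $m=m_g=G-g+1$. Define
$$v_g=\frac{Gh-(U_0+\dots+U_{g-1})}{G-g}\quad(0\le g<G),\qquad v_G=U_{G-1}.$$
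Thus $v_0=h$, and $v_{g-1}=v_g+(U_{g-1}-v_g)/m$ for $1\le g<G$.

Put $r_g=C_1g^{-a}$. Let $J_0=1$, and let $J_k$ be the indicator that
$$|U_{g-1}-h|\le r_g\quad\text{and}\quad|v_g-h|\le r_g\qquad\text{for all }1\le g\le k.$$
It depends only on the seed and the batches before $k$. For $g<G$, the vector $v_g$ is the average of $U_g,\dots,U_{G-1}$ plus $G(h-\bar U_G)/(G-g)$. So by (14) we can fix $C_1$ such that
$$\mathcal E_{G-1}\cap\{|h-\bar U_G|\le G^{-1-a}\}\subset\{J_G=1\}.\tag{16}$$

Take $n$ so large that all parameters permitted by the $J_k$ lie in the neighbourhood of (3) and in the ball of Assumption 3 for $q=3p+1$. Expressions multiplied by $J_k=0$ are read as zero. Define
$$\psi_g=\log\frac{f[v_g]}{f[v_{g-1}]}+\frac1m\Big(\frac{f[U_{g-1}]}{f[v_g]}-1\Big),\qquad Y_g=\sum_{k=g}^G\sum_{i\le n}\psi_g(Z_{k,i}),\qquad Y=\sum_{g\le G}Y_g.$$

**Lemma C.1.** *For every event $A$ determined by the seed and the unordered corpus $\mathcal Z_G$,*
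$$\mathbb E_n[J_Ge^{-Y}\mathbf 1_A]\le\mathbb P_n^h(A).$$

*Proof.* Fix the seed. Put
$$q_g=\prod_{k\le g}\prod_if[U_{k-1}](Z_{k,i})\prod_{k>g}\prod_if[v_g](Z_{k,i}),\qquad I_g=\int\mathbf 1_AJ_g\,e^{-Y_1-\dots-Y_g}q_g.$$
Then $q_0$ is the iid density and $q_G$ is the workflow density. It suffices to show that $I_g\le I_{g-1}$. We have
$$q_g=q_{g-1}\prod_{k\ge g}\prod_i\frac{f[v_g]}{f[v_{g-1}]}(Z_{k,i})\ \prod_i\frac{f[U_{g-1}]}{f[v_g]}(Z_{g,i}).$$

Average the integrand of $I_g$ over all permutations of the $mn$ points in batches $g,\dots,G$. This leaves the integral unchanged, and every factor except the last product is invariant.

Maclaurin's inequality says that the average, over $n$-subsets, of a product of nonnegative numbers is at most the $n$-th power of their mean. Combining it with $x^n\le e^{n(x-1)}$ shows that the average of $q_g$ is at most $q_{g-1}e^{Y_g}$. Since $J_g\le J_{g-1}$, the claim follows. ∎

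**Lemma C.2.** *There are $n_1$ and $G_1$ such that for $n\ge n_1$ and $G\ge G_1$, uniformly in $h$,*
$$\mathbb P_n(J_G=1,\ Y>2)\le CG^{-p/6}.$$

*Proof.* On $\{J_G=1\}$, $Y$ equals
$$\tilde Y=\sum_{k\le G}\sum_{i\le n}J_k\sum_{g\le k}\psi_g(Z_{k,i}).$$
The function applied to $Z_{k,i}$ is known before batch $k$ is drawn. We split $\tilde Y$ into the sum of its conditional means and a martingale.

Let $g\le k$ with $g<G$, and suppose $J_k=1$. Put $\vartheta=\theta_0+v_g/\sqrt n$ and $\Delta=(U_{g-1}-v_g)/\sqrt n$, so that $|\Delta|\le2r_g/\sqrt n$. Since $v_{g-1}$ corresponds to the parameter $\vartheta+\Delta/m$, Taylor's theorem gives
$$\Big|\psi_g-\frac{\chi_g}m\Big|\le\frac{F|\Delta|^2}{m^2},\qquad\chi_g:=\frac{f_{\vartheta+\Delta}}{f_\vartheta}-1-\Delta^\top\nabla\log f_\vartheta,\qquad|\chi_g|\le F^3|\Delta|^2.$$

The function $\chi_g$ has mean zero under $f_\vartheta$. Batch $k$ is drawn from a parameter $\theta'$ with $|\theta'-\vartheta|\le2r_g/\sqrt n$, and $|f_{\theta'}/f_\vartheta-1|\le F^2|\theta'-\vartheta|$. So the conditional mean of $\chi_g(Z_{k,i})$ is $O(r_g^3n^{-3/2})$.

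The remaining function $\psi_G$ is a log-likelihood ratio between parameters $O(r_G/\sqrt n)$ apart. It is bounded by $CFr_G/\sqrt n$, and its conditional mean is $O(r_G^2/n)$.

Each $\psi_g$ is summed over $nm_g$ points. The conditional means therefore total at most
$$\frac C{\sqrt n}\sum_gr_g^3+C\sum_{g\le G}\frac{r_g^2}{m_g}\le\frac C{\sqrt n}+CG^{-2a}\log G,$$
where we used $1/3<a<1/2$. This is at most $1$ when $n$ and $G$ are large.

For martingale differences $X_i$ and $p\ge2$, Burkholder's inequality gives $\|\sum X_i\|_p\le C_p(\sum\|X_i\|_p^2)^{1/2}$. Apart from $\psi_G$, each of the $nG$ summands of $\tilde Y$ is bounded by $CF^3G^{-2a}(\log G)/n$. The function $F^3$ has bounded $L^p$ norm under every permitted parameter. So the martingale has $L^p$ norm at most
$$Cn^{-1/2}G^{1/2-2a}\log G+Cr_G\le CG^{-1/6}.$$
Markov's inequality finishes the proof. ∎

### C.3 Late generations

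Take a $G^{-1-a}$-net of the ball $\{|h|\le Ct\}$ with at most $CG^{d(1+a)}$ points. On $\mathcal E_{G-1}\setminus\mathcal E_G$, choose $h$ in the net with $|h-\bar U_G|\le G^{-1-a}$. By (16), $J_G=1$ for this $h$. The event
$$A_h=\{|U_G-h|>tG^{-a}/2\}$$
also occurs.

By Assumption 2, Lemma C.1 applies to $A_h$. By (3), $\mathbb P_n^h(A_h)\le CG^{-p(1/2-a)}$ for large $n$. The two lemmas and a union bound over the net give
$$\mathbb P_n(\mathcal E_{G-1}\setminus\mathcal E_G)\le CG^{d(1+a)}\big(G^{-p(1/2-a)}+G^{-p/6}\big).$$
By (13) this is summable in $G$, uniformly in large $n$. Choose $G_0\ge G_1$ so that the sum over $G>G_0$ is at most $\delta/3$, and combine this with (15). ∎

## D Proof of Proposition 6.1

Use the notation of Section A.4, without rounding. Put
$$c_g=g^\beta\mathbf e,\qquad y=\sqrt g\,(x_g-c_g),\qquad S(y)=\frac{(d-2)\,y}{1+|y|^2}.$$
If $g\ge g_0$ and $|x_g-c_g|\le(\log g)/g$, the rule aims at $c_{g+1}$. Otherwise it shrinks, with $\sqrt g\,\varepsilon_g=-S(y)$.

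**Domination.** On iid data, $y\sim\mathcal N(\mu,I_d)$ for some $\mu$, and $N$ times the risk is $\mathbb E|y-\mu+\sqrt g\,\varepsilon_g|^2$. Direct differentiation gives
$$|S|^2-2\operatorname{div}S\le-\frac{(d-2)^2}{1+|y|^2}.$$
For the rule that always shrinks, Stein's (1981) identity and Jensen's inequality therefore bound the normalized risk by
$$d+\mathbb E\big[|S|^2-2\operatorname{div}S\big]\le d-\frac1{1+d+|\mu|^2}.$$

Aiming occurs only when $|y|\le(\log g)/\sqrt g\le1$, and then $|\sqrt g\,\varepsilon_g|\le Cg^{1/2+\beta}$. It adds at most
$$Cg^{1+2\beta}\Big(\frac{\log g}{\sqrt g}\Big)^d(1+|\mu|)^2e^{-(|\mu|-1)_+^2/2}\le\frac{C'g^{1+2\beta-d/2}(\log g)^d}{1+d+|\mu|^2}.$$
Since $\beta<(d-2)/4$, the last numerator is below $1/2$ for all $g\ge g_0$ when $g_0$ is large. This proves the first property.

**Collapse.** In the workflow, $x_{g_0}$ has a positive density, so the rule aims at generation $g_0$ with positive probability. Independently, with positive probability $|\zeta_g|\le\log g$ for all $g>g_0$. By (9) the rule then aims forever, and
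$$\sqrt n\,\hat\theta_G=c_G+(G+1)(c_{G+1}-c_G)+O(\log G)=(1+\beta)G^\beta\mathbf e+o(G^\beta).\qquad∎$$
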